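# The Cost of Staleness in Semi-Asynchronous Hierarchical Split Federated Learning: Tight Bounds via the Cache-Overlap Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Semi-asynchronous hierarchical split federated learning reuses the latest update of every client that misses a round. The convergence theorem of Xie et al. charges for this reuse through the mean squared staleness and a bound on the gradients. Other non-convex guarantees for the same recursion involve the maximum staleness. We show that the cost is governed by one matrix, whose $(s,t)$ entry is the fraction of clients that contribute the same update in rounds $s$ and $t$. We prove a convergence bound for every schedule and show that, without local drift, it is tight up to absolute constants for each schedule and each admissible sequence of learning rates. The largest eigenvalue of the matrix gives the critical learning rate within a factor of two, and gives it exactly when only the upper curvature is prescribed. An online learning-rate rule makes any schedule of $T$ rounds as effective as $\mathcal C$ synchronous rounds, up to constants. Here $\mathcal C\ge T/(1+2\bar\tau)$ is the capacity of the matrix, and $\bar\tau$ is the staleness averaged over clients and rounds. When both sub-models are cached and there is no local drift, this rate has no error floor and needs no bound on gradients, dissimilarity, or maximum staleness. With exact gradients, no linear aggregation rule with nonnegative total weights improves on it by more than a constant factor.**

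***Index Terms*—Hierarchical split federated learning, semi-asynchronous training, staleness, critical learning rate, lower bounds**

## I. Introduction

Split federated learning (SFL) [2] lets weak devices train a large model by keeping its first layers on the devices and running the rest on a server. Hierarchical SFL (HSFL) [3] spreads the server's work over several edge servers. On wireless links some clients are much slower than others. A semi-asynchronous protocol therefore schedules a subset of clients in each round and reuses the last update of the others. The age $\tau_{i,t}$ of client $i$'s update in round $t$ is its staleness.

Xie et al. [1] analyze such a protocol, SAGE-HSFL, for $I$ clients with non-convex losses. Their Theorem 1, summed over $T$ rounds, bounds the average squared gradient by a quantity of order

$$
\frac{\Delta}{\eta T}+\eta^2(G^2+\sigma^2)\,\frac1{IT}\sum_{t,i}\tau_{i,t}^2+\text{schedule-independent terms}. \tag{1}
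$$

Here $\Delta$ is the initial gap, $\eta$ is the normalized learning rate, $G$ bounds the gradients, and $\sigma^2$ bounds their variance. This leaves three problems open. (i) Error floor: the staleness term is positive for every nonzero staleness, so tuning (1) gives only $T^{-2/3}$ even with exact gradients. (ii) Stragglers: one slow client can dominate a second moment. (iii) Tightness: the bound is used as a scheduling objective, but it has no converse.

Reusing one stored gradient per client goes back to the incremental aggregated gradient method [4]. Its federated version MIFA [5] has the mean staleness in its leading noise term. That analysis needs Lipschitz Hessians, bounded noise, and bounded dissimilarity, and it keeps the maximum staleness in another term. The work in [6] removes those assumptions, at the price of a rate governed by the maximum staleness. The guarantees of FedSUM [7] also involve a maximum delay. Without a cache, asynchronous SGD can avoid the maximum delay [8], [9], but its analysis on heterogeneous data needs bounded dissimilarity. A recent bound for asynchronous SFL [10] likewise retains gradient-deviation terms.

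Other studies change the algorithm. Malenia SGD [11], [12] and Ringleader ASGD [13] advance in stages, each of which waits for every client. This is optimal when only the global loss is assumed smooth [11], [12]. The study in [14] adapts the learning rate of the cached method to the delay of its oldest entry, and LAG [15] lets clients with small curvature report less often. To our knowledge, none of these works determines the cost of a given schedule when each client's loss is smooth, as [1] assumes.

We determine this cost through a matrix $K$ that records how the cache contents of different rounds overlap. Let $\beta$ be the smoothness constant. Our contributions are as follows.

- We prove a convergence bound for arbitrary schedules and time-varying learning rates, under a spectral condition on $K$ (Theorem 1). It is tight for each schedule and each admissible rate sequence (Theorem 2).
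- We show that the critical constant learning rate lies between $2/(\beta\lambda_{\max}(K))$ and $4/(\beta\lambda_{\max}(K))$. The first value is exact when only the upper curvature is prescribed (Theorem 3).
- We give an online learning-rate rule with error $O\big(\beta\Delta/\mathcal C+\sqrt{\beta\Delta\sigma^2/(IL\mathcal C)}\big)$, where $L$ is the number of mini-batches per visit (Corollary 1). The first term is optimal among linear aggregation rules (Theorem 4). It can be smaller than the corresponding term of [6], [11]–[13] by a factor of order $I$.
- For the algorithm of [1] at a constant learning rate, we replace the staleness term of (1) by one that is never larger in order and vanishes below a threshold (Corollary 3).

Section II describes the model. Section III contains the convergence analysis, and Section IV contains the converse results. Section V compares the bounds on explicit schedules, and Section VI concludes.

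## II. System Model and Training Mechanism

### A. HSFL System

The model consists of a client-side block $\boldsymbol u$ and a server-side block $\boldsymbol v$. The objective is $F=\frac1I\sum_{i=1}^IF_i$, with $F^*=\inf F>-\infty$. Let $L_u,L_v$ be the block smoothness constants of Assumption 1 below. We work with $x=(\sqrt{L_u}\,\boldsymbol u,\sqrt{L_v}\,\boldsymbol v)$, so that

$$
\|\nabla F(x)\|^2=\|\nabla_{\boldsymbol u}F\|^2/L_u+\|\nabla_{\boldsymbol v}F\|^2/L_v .
$$

The initial gap is $\Delta=F(x_0)-F^*$.

### B. Training Recursion

Round $t\in\{0,\dots,T-1\}$ has three steps.

1) ***Client Scheduling***: A set $\mathcal M_t$ of clients is scheduled, and $\mathcal M_0$ contains all clients. The schedule is otherwise arbitrary. A random schedule that is independent of the mini-batches is covered by conditioning on it. Let $a_i(t)$ be the last round up to $t$ in which client $i$ was scheduled. Define

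$$
\tau_{i,t}=t-a_i(t),\qquad \bar\tau_t=\frac1I\sum_i\tau_{i,t},\qquad \bar\tau=\frac1T\sum_t\bar\tau_t,\qquad \tau_{\max}=\max_{i,t}\tau_{i,t}.
$$

2) ***Local Split Training***: A scheduled client and its edge server start from $y_0=x_t$. For $l=0,\dots,L-1$, they compute a stochastic gradient $g_l$ of $F_i$ at $y_l$ and set $y_{l+1}=y_l-\gamma g_l$, where $\gamma\ge0$. The server block of $y_l$ may also be left unchanged. The client's report is $R_{i,t}=\frac1L\sum_lg_l$.

3) ***Aggregation***: Each edge server sums the latest reports of its clients. With a learning rate $\eta_t\ge0$, which may depend on the schedule, the cloud sets

$$
x_{t+1}=x_t-\frac{\eta_t}{I}\sum_{i=1}^IR_{i,a_i(t)}. \tag{2}
$$

In the *cached mode*, both blocks follow (2). In the *surrogate mode*, the server block instead uses a current estimate of $\nabla_{\boldsymbol v}F$, computed for example from received and generated smashed data. Given the earlier rounds, this estimate has variance at most $\sigma_2^2$, and its bias has mean square at most $\delta_2^2$.

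The recursion analyzed in [1, Appendix B] is the surrogate mode with $\eta_t=\eta=LL_u\eta_u=L_v\eta_v$ and $\gamma=\eta/L$. Other ratios of $\eta_u$ to $\eta_v$ are obtained by enlarging $L_u$ or $L_v$. As in that analysis, the global average is formed in every round.

### C. Problem Formulation

For a given schedule, we ask which learning rates guarantee convergence, what error they produce, and how small that error can be made.

## III. Staleness Clock and Convergence Analysis

### A. Cache-Overlap Matrix and Staleness Clock

The visits of a client cut $\{0,\dots,T-1\}$ into *cache intervals*, on each of which one report is used. Let $\mathcal E$ be the collection of these intervals over all clients, counted with multiplicity. Write $\mathbf 1_e$ for the indicator vector of $e$, and $\eta(e)=\sum_{t\in e}\eta_t$. The *cache-overlap matrix* is

$$
K=\frac1I\sum_{e\in\mathcal E}\mathbf 1_e\mathbf 1_e^\top,\qquad\text{so that}\qquad K_{st}=\frac{|\{i:a_i(t)\le s\}|}{I}\quad(s\le t). \tag{3}
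$$

It is positive semidefinite and has unit diagonal. It is *monotone*, meaning that $K_{s't'}\ge K_{st}$ whenever $s\le s'\le t'\le t$. Also $\sum_{s<t}K_{st}=\bar\tau_t$, and hence $\mathbf 1^\top K\mathbf 1=T(1+2\bar\tau)$. Define

$$
A=\big(\sqrt{\eta_s}K_{st}\sqrt{\eta_t}\big)_{s,t},\qquad \lambda=\lambda_{\max}(A),\qquad \mathcal C=\max_{m\ge0,\ m\ne0}\frac{(\mathbf 1^\top m)^2}{m^\top Km}. \tag{4}
$$

We call $\mathcal C$ the *capacity* of the schedule.

**Lemma 1.** *Let $\rho=\max_t\sum_{s\le t}K_{st}\eta_s$. Then*

$$
\max_t\eta_t\le\lambda\le\min\Big\{\max_{e\in\mathcal E}\eta(e),\ 4\rho\Big\}, \tag{5}
$$

$$
\sum_{t\ge s}\eta_tK_{st}^{3/2}\le3\lambda\qquad\text{for every }s. \tag{6}
$$

*Proof:* The diagonal of $A$ gives the lower bound in (5). The matrix $A$ is an average of $I$ block-diagonal matrices whose blocks have norms $\eta(e)$, which gives the first upper bound.

For the second we use the classical $TT^*$ argument for maximal inequalities. Let $A_-$ be the lower-triangular part of $A$, including the diagonal. For $t\le t'$, monotonicity gives

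$$
(A_-A_-^\top)_{tt'}=\sqrt{\eta_t\eta_{t'}}\sum_{s\le t}K_{st}\eta_sK_{st'}\le\rho A_{tt'} .
$$

All entries are nonnegative, so $\|A_-\|^2\le\rho\lambda$ and $\lambda\le2\|A_-\|$. Hence $\lambda\le4\rho$.

For (6), put $r_t=\eta_s+\dots+\eta_t$. Testing $A$ on the vector equal to $\sqrt{\eta_j}$ for $s\le j\le t$, and zero elsewhere, gives $K_{st}r_t^2\le\lambda r_t$. The sum in (6) is therefore at most $\int_0^\infty\min\{1,\lambda/r\}^{3/2}dr=3\lambda$. ∎

The *staleness clock* is defined recursively by

$$
c_t=1-\frac1I\sum_{i=1}^I\ \sum_{s=a_i(t)}^{t-1}c_s,\qquad S=\sum_{t<T}c_t. \tag{7}
$$

It uses only the past of the schedule and one stored clock value per client. It adapts the rule of [14], with an average over clients in place of the oldest cache entry.

**Lemma 2.** *The clock satisfies $c_t\ge0$, $\sum_{s\le t}K_{st}c_s=1$, $c^\top Kc\le2S$, and $\mathcal C/2\le S\le2\mathcal C$. If the schedule contains $W$ disjoint windows, each with a visit from every client, then*

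$$
\mathcal C\ge\max\Big\{\frac{T}{1+2\bar\tau},\ W\Big\}. \tag{8}
$$

*Proof:* The identity restates (7). By induction and monotonicity, $\sum_{s<t}K_{st}c_s\le\sum_{s\le t-1}K_{s,t-1}c_s=1$, so $c_t\ge0$. It follows that $c^\top Kc=2S-\sum_tc_t^2\le2S$, and taking $m=c$ in (4) gives $S\le2\mathcal C$.

Since $Kc\ge\mathbf 1$, every $m\ge0$ satisfies

$$
(\mathbf 1^\top m)^2\le(m^\top Kc)^2\le2S\,m^\top Km .
$$

Thus $\mathcal C\le2S$. For the first bound in (8), take $m=\mathbf 1$. For the second, let $m$ indicate the last rounds of the $W$ windows, on which $K$ restricts to the identity. ∎

This factor-two comparison parallels the capacity estimate for hitting probabilities in [16].

### B. Convergence Analysis

**Assumption 1.** (Smoothness) Each $\nabla_{\boldsymbol u}F_i$ is $L_u$-Lipschitz in $\boldsymbol u$ and $L_{uv}$-Lipschitz in $\boldsymbol v$. Each $\nabla_{\boldsymbol v}F_i$ is $L_v$-Lipschitz in $\boldsymbol v$ and $L_{vu}$-Lipschitz in $\boldsymbol u$.

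**Assumption 2.** (Noise) Mini-batches are drawn afresh. Given all earlier draws, a stochastic gradient is unbiased, and its two blocks have variances at most $\sigma_1^2$ and $\sigma_2^2$.

**Assumption 3.** (Bounded gradients, used only where stated) $\|\nabla_{\boldsymbol u}F_i\|\le G_1$ and $\|\nabla_{\boldsymbol v}F_i\|\le G_2$.

As in [1], let $\kappa=\max\{L_{uv},L_{vu}\}/\sqrt{L_uL_v}$. Put

$$
\beta=1+\kappa,\qquad \Lambda=\beta\lambda,\qquad \sigma^2=\frac{\sigma_1^2}{L_u}+\frac{\sigma_2^2}{L_v},\qquad G^2=\frac{G_1^2}{L_u}+\frac{G_2^2}{L_v}.
$$

The matrix with rows $(1,\kappa)$ and $(\kappa,1)$ has norm $\beta$, so each $\nabla F_i$ is $\beta$-Lipschitz in $x$. Local drift is measured by

$$
B^2=\beta^2\gamma^2(L-1)^2(G^2+\sigma^2),
$$

with $B=0$ when $L=1$ or $\gamma=0$.

Let $\mu\ge0$ satisfy $\|\nabla F\|^2\ge2\mu(F-F^*)$ everywhere. The value $\mu=0$ is always allowed, and $\mu>0$ is the Polyak–Łojasiewicz (PL) condition. Set

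$$
q_t=\exp\Big(-\frac\mu2\sum_{t<s<T}\eta_s\Big),\qquad q_e=\max_{t\in e}q_t .
$$

For general non-convex losses we take $\mu=0$, and all these weights equal one.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and also Assumption 3 if $\gamma(L-1)>0$. Suppose that $\Lambda\le1/4$ and that $\mu\eta(e)\le1$ for all $e\in\mathcal E$. In the cached mode,*

$$
\mathbb EF(x_T)-F^*+\frac18\sum_{t<T}q_t\eta_t\,\mathbb E\|\nabla F(x_t)\|^2\le q_{-1}\Delta+17\mathcal N+4B^2\sum_{t<T}q_t\eta_t, \tag{9}
$$

*where*

$$
\mathcal N=\frac{\sigma^2}{LI^2}\sum_{e\in\mathcal E}q_e\min\{\eta(e),\ \beta\eta(e)^2\}. \tag{10}
$$

*In the surrogate mode, (9) holds after adding $\delta_2^2/L_v$ to $B^2$ and $(\beta\sigma_2^2/L_v)\sum_tq_t\eta_t^2$ to $\mathcal N$.*

*Proof:* See Appendix A. ∎

Staleness thus limits the learning rates through $\Lambda$ and prolongs the effect of each mini-batch through $\mathcal N$. It multiplies neither $G$ nor any dissimilarity constant.

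**Corollary 1.** *Consider the cached mode under the assumptions on the losses and noise in Theorem 1. Let $\eta_t=\theta c_t/\beta$ with $0<\theta\le1/16$, and let $\hat x=x_t$ with probability $c_t/S$. For every schedule,*

$$
\mathbb E\|\nabla F(\hat x)\|^2\le\frac{8\beta\Delta}{\theta S}+\frac{272\,\theta\sigma^2}{IL}+32B^2. \tag{11}
$$

*For $\theta=\min\{1/16,\sqrt{IL\beta\Delta/(\sigma^2S)}\}$, this is*

$$
O\Big(\frac{\beta\Delta}{\mathcal C}+\sqrt{\frac{\beta\Delta\sigma^2}{IL\,\mathcal C}}+B^2\Big),\qquad\text{where}\quad\frac1{\mathcal C}\le\frac{1+2\bar\tau}{T}. \tag{12}
$$

*Alternatively, any constant rate $0<\eta\le1/(16\beta(1+\max_t\bar\tau_t))$ gives*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac{8\Delta}{\eta T}+\frac{136\,\beta\eta(1+2\bar\tau)\sigma^2}{IL}+32B^2. \tag{13}
$$

*Proof:* See Appendix B. ∎

With $B=0$, (12) is the usual rate of synchronous SGD on all $I$ clients run for $\mathcal C$ rounds. With exact gradients, the choice $\theta=1/16$ needs no knowledge of the future schedule. With noise, tuning $\theta$ requires $S$ up to a constant factor.

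The geometric bound in [1, Corollary 1] is derived by inserting an upper bound on $\|\nabla F\|^2$ into a term with a negative coefficient. That step needs the reverse inequality, which is the PL condition. Under this condition we obtain the following.

**Corollary 2.** *In the setting of Corollary 1, let $\mu>0$ and use a constant rate with $\beta\eta\lambda_{\max}(K)\le1/4$ and $\mu\eta(1+\tau_{\max})\le1$. Then*

$$
\mathbb EF(x_T)-F^*\le e^{-\mu\eta T/2}\Delta+\frac{102\,\beta\eta\lambda_{\max}(K)\sigma^2}{\mu IL}+\frac{12B^2}{\mu}. \tag{14}
$$

*Proof:* See Appendix B. ∎

For $\sigma=B=0$, a gap of $\varepsilon$ is reached in $O\big((\lambda_{\max}(K)\beta/\mu+1+\tau_{\max})\log(\Delta/\varepsilon)\big)$ rounds. By (5), $\lambda_{\max}(K)\le4(1+\max_t\bar\tau_t)$. The maximum staleness is thus added to the condition-number term, whereas the two are multiplied in the strongly convex bound of [17].

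The next result needs no spectral condition and compares directly with (1).

**Corollary 3.** *Let Assumptions 1–3 hold, and use any constant rate $0<\eta\le1/(4\beta)$. Let $f_t$ be the fraction of clients with $\tau_{i,t}\ge\lfloor1/(4\beta\eta)\rfloor$. In the cached mode,*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac{8\Delta}{\eta T}+\frac{136\,\beta\eta(1+2\bar\tau)\sigma^2}{IL}+64B^2+\frac{256G^2}{T}\sum_{t<T}f_t^2. \tag{15}
$$

*The surrogate mode adds $(136\beta\eta\sigma_2^2+64\delta_2^2)/L_v$.*

*Proof:* See Appendix B. ∎

**Remark 1.** Markov's and Jensen's inequalities give

$$
f_t^2\le64\beta^2\eta^2\bar\tau_t^2\le64\beta^2\eta^2\,\frac1I\sum_i\tau_{i,t}^2 .
$$

For fixed $\kappa$, the last term of (15) is therefore at most a constant times the staleness term of (1). It is zero when $\tau_{\max}<\lfloor1/(4\beta\eta)\rfloor$. The bias $\delta_2^2$ remains in the surrogate mode, and caching the server block removes it.

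**Remark 2.** Reports may also arrive late. Let $a_i(t)$ be the index of the model on which the cached report was computed, assume it is nondecreasing in $t$, and define the symmetric matrix $K$ by the second formula in (3). The bounds $\max_t\eta_t\le\lambda\le4\rho$ and (6) use only nonnegativity, monotonicity, and the unit diagonal. Appendix A with $\mu=0$ therefore applies, with $e$ the interval during which a report is used. The staleness at offset $j$ in such an interval is at least $j$, so $\frac1I\sum_e|e|^2\le T(1+2\bar\tau)$. Hence (13) also holds with computation delays.

## IV. Tightness, Critical Learning Rate, and Optimal Aggregation

This section treats $\beta$ as the given smoothness constant. Placing the instances below in the client block, with $\beta=1$, makes them satisfy Assumption 1 for every $\kappa\ge0$. We do not claim that the factor $1+\kappa$ is optimal.

### A. Tightness of the Convergence Bound

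**Theorem 2.** *Fix any schedule, any rates with $\Lambda\le1/4$, and any $\Delta,\sigma\ge0$. Consider the cached mode with $\gamma=0$, and take $q_e=1$ in (10). There are $\beta$-smooth losses with initial gap $\Delta$ and noise variance $\sigma^2$ for which*

$$
\mathbb EF(x_T)-F^*+\sum_{t<T}\eta_t\,\mathbb E\|\nabla F(x_t)\|^2\ge\frac34\Delta+\frac{\mathcal N}{400}. \tag{16}
$$

*Proof:* See Appendix C. ∎

The worst-case value of the left side is therefore $\Theta(\Delta+\mathcal N)$, with constants that depend on neither the schedule nor the rates.

### B. Critical Learning Rate

For $\beta'\ge\beta$, let $\mathcal F(\beta,\beta')$ be the class of instances in which $F$ is bounded below, each $\nabla F_i$ is $\beta'$-Lipschitz, and

$$
F_i(y)\le F_i(x)+\langle\nabla F_i(x),y-x\rangle+\frac\beta2\|y-x\|^2\qquad\text{for all }x,y. \tag{17}
$$

The ordinary $\beta$-smooth class is $\mathcal F(\beta,\beta)$.

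**Theorem 3.** *Take any schedule and positive rates on $T$ rounds, and repeat them with period $T$. Run the cached mode with exact gradients and $L=1$.*

*(a) If $\Lambda<2$, every instance in $\mathcal F(\beta,\beta')$ satisfies*

$$
\sum_{t=0}^\infty\eta_t\|\nabla F(x_t)\|^2\le\frac{2(1+\beta'\lambda)^2}{2-\Lambda}\,\Delta .
$$

*(b) If $\Lambda>2$, then for some finite $\beta'$ there is a one-dimensional instance in $\mathcal F(\beta,\beta')$, with bounded gradients, on which $\nabla F(x_{kT})$ has the same nonzero value for all $k\ge0$.*

*(c) If $\Lambda\ge4$, statement (b) holds with $\beta'=\beta$.*

*Proof:* See Appendix D. ∎

For a constant rate, $\Lambda=\beta\eta\lambda_{\max}(K)$. Under full participation $K$ is the identity, and (a) is the classical condition $\eta<2/\beta$. Part (c) shows that a spectral condition like that of Theorem 1 is necessary for a floor-free guarantee.

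### C. Optimal Aggregation

A *linear aggregation rule* is a recursion

$$
x_{t+1}=x_t-\sum_{s\le t}\sum_{i\in\mathcal M_s}w_{t,i,s}\nabla F_i(x_s),\qquad\sum_{s,i}w_{t,i,s}\ge0 . \tag{18}
$$

Individual weights may be negative and may depend on the whole schedule, including its future. The class contains the exact-gradient, single-step form of (2) with any rates. It also contains averaging over the scheduled clients, staleness discounting, heavy-ball momentum, and SAGA-type corrections.

**Theorem 4.** *For every schedule, every linear aggregation rule, and every $\Delta>0$, there are $\beta$-smooth losses on $\mathbb R^2$, with bounded gradients and initial gap at most $\Delta$, such that*

$$
\|\nabla F(x)\|^2\ge\frac{\beta\Delta}{75\,\mathcal C}\qquad\text{for all }x\in\operatorname{conv}\{x_0,\dots,x_T\}. \tag{19}
$$

*Proof:* See Appendix E. ∎

By (11) and Lemma 2, the online clock attains $256\beta\Delta/\mathcal C$ with exact gradients. For these rules the capacity is therefore the quantity that a scheduler should maximize, and $S$ tracks it online within a factor of two.

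## V. Examples and Comparison

### A. Clients with Different Periods

Let client $i$ be scheduled at the multiples of $P_i$. Write $\bar P$ and $P_{\max}$ for the mean and largest periods. If $T$ is a common multiple of the periods, then $K\mathbf 1=\bar P\mathbf 1$. Since $K$ is nonnegative and positive semidefinite,

$$
\lambda_{\max}(K)=\bar P,\qquad\mathcal C=T/\bar P .
$$

For any $T$ we have $1+\bar\tau_t\le\bar P$, so (13) gives the last row of Table I.

**TABLE I.** Rounds needed for $\mathbb E\|\nabla F\|^2\le\varepsilon$ with $L=1$, in units of $\beta\Delta/\varepsilon$ and up to constants.

| Method and analysis | Rounds |
|---|---|
| Cached recursion [6]; see [13, Table 1] | $P_{\max}+P_{\max}\,\sigma^2/(I\varepsilon)$ |
| Malenia SGD [11], Ringleader ASGD [13] | $P_{\max}+\bar P\,\sigma^2/(I\varepsilon)$ |
| Cached recursion, Corollary 1 | $\bar P+\bar P\,\sigma^2/(I\varepsilon)$ |

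In [11], [13], a report takes time $P_i$ to compute. By Remark 2, the last row holds in that model too, after a one-time cost $P_{\max}$ to fill the cache. There is no conflict with the lower bound of [11], which constrains only the smoothness of $F$. The methods of [11], [13] can use a smaller constant when $F$ is much smoother than the individual losses.

For instance, suppose one client has period $I$ and all others have period one. Then $\bar P<2$, while $\tau_{\max}=I-1$ and the mean squared staleness is $(I-1)(2I-1)/(6I)$. This straggler costs only a constant factor, although both earlier measures of staleness grow linearly in $I$.

### B. An Outage

Suppose all clients report in the first $T/2$ rounds and none reports afterwards. Then $\bar\tau>T/8$, so a bound of order $(1+\bar\tau)/T$ does not tend to zero. However, $K$ consists of $T/2$ all-ones blocks, and $\mathcal C=T/2$. The clock stops during the outage, and (12) keeps the synchronous rate.

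## VI. Conclusion

The cache-overlap matrix determines the cost of staleness in the recursion underlying semi-asynchronous HSFL. Its largest eigenvalue sets the critical learning rate, and its capacity sets the best noise-free rate of linear aggregation. An online clock attains that rate up to a constant.

The analysis assumes global aggregation in every round and a schedule independent of the mini-batches. Theorem 4 covers linear aggregation rules and does not cover all algorithms. The noise term is tight for a cache holding the latest report, but averaging several reports as in [12] can do better on bursty schedules. For two-sided $\beta$-smooth losses, the exact threshold within $2\le\Lambda\le4$ remains open.

## Appendix

### A. Proof of Theorem 1

*Step 1: Decomposition.* In the cached mode, write (2) as

$$
x_{t+1}=x_t-\eta_t\Big(h_t+p_t+\sum_{e\ni t}\xi_e\Big),\qquad h_t=\frac1I\sum_i\nabla F_i(x_{a_i(t)}). \tag{20}
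$$

Here $\xi_e=\frac1{IL}\sum_l(g_l-\nabla F_i(y_l))$ is the noise of the report used on $e$, and $p_t$ is the average local drift of the cached reports. The decomposition has three properties.

1. $\|h_t-\nabla F(x_t)\|\le\frac\beta I\sum_i\|x_t-x_{a_i(t)}\|$.
2. $\mathbb E\|p_t\|^2\le B^2$, because $\mathbb E\|y_l-y_0\|^2\le\gamma^2l^2(G^2+\sigma^2)$.
3. Each $\xi_e$ is revealed in the first round of $e$ and has mean zero given the earlier rounds. The $\xi_e$ are pairwise orthogonal in mean square, and $\mathbb E\|\xi_e\|^2\le s_e^2:=\sigma^2/(LI^2)$.

In the surrogate mode, keep only the client blocks of these vectors. Give $h_t$ the server block of $\nabla F(x_t)$, and put the surrogate's bias in the server block of $p_t$. Add the surrogate's noise as a new $\xi_e$ with $e=\{t\}$ and $s_e^2=\sigma_2^2/L_v$. The two blocks are orthogonal, so the three properties hold with the modified $B$.

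For $\mu=0$, the rest of the proof uses no relation between $K$ and the intervals that carry the noise.

Call $e$ *short* if $\beta\eta(e)\le1$, and *long* otherwise. Define

$$
d_t=h_t+p_t+\sum_{\text{long }e\ni t}\xi_e,\qquad V=\beta\sum_{e\text{ short}}q_es_e^2\eta(e)^2,\qquad V'=\sum_{e\text{ long}}q_es_e^2\eta(e).
$$

Then $V+V'=\mathcal N$. For a random sequence, let $\|d\|_*^2=\sum_{t<T}q_t\eta_t\mathbb E\|d_t\|^2$. Orthogonality gives

$$
\|d-h\|_*\le\|p\|_*+\sqrt{V'}. \tag{21}
$$

*Step 2: Staleness error.* For $a\le t$,

$$
x_t-x_a=-\sum_{s=a}^{t-1}\eta_sd_s-\sum_{e\text{ short}}\eta(e\cap[a,t))\,\xi_e .
$$

The last sum has mean square at most $\sum_{s=a}^{t-1}m_s$, where $m_s=\eta_s\sum_{\text{short }e\ni s}s_e^2\eta(e)$. Put $D_s=(\mathbb E\|d_s\|^2)^{1/2}$. Property 1 and Minkowski's inequality give

$$
\big(\mathbb E\|h_t-\nabla F(x_t)\|^2\big)^{1/2}\le\beta\sum_{s<t}K_{st}\eta_sD_s+\beta Z_t,\qquad Z_t=\frac1I\sum_i\Big(\sum_{s=a_i(t)}^{t-1}m_s\Big)^{1/2}. \tag{22}
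$$

If $s\le t$ and $K_{st}>0$, then $s$ and $t$ lie in one cache interval, so $q_t\le\exp(1/2)\,q_s\le2q_s$. Since $\|A\|=\lambda$, the first term on the right of (22) has $\|\cdot\|_*$-norm at most $\sqrt2\,\Lambda\|d\|_*$.

To bound $Z_t$, number the clients so that $a_1(t)\le\dots\le a_I(t)$. Then $a_i(t)\le s$ exactly when $i\le IK_{st}$. By Cauchy–Schwarz,

$$
Z_t^2\le\frac1{I^2}\Big(\sum_{i=1}^Ii^{-1/2}\Big)\sum_{s<t}m_s\sum_{i\le IK_{st}}i^{1/2}\le2\sum_{s<t}m_sK_{st}^{3/2}.
$$

By (6), $\beta^2\|Z\|_*^2\le12\beta^2\lambda\sum_sq_sm_s\le12\Lambda V$. With $\Lambda\le1/4$ we obtain

$$
\|h-\nabla F(x)\|_*\le\frac{\sqrt2}{4}\|d\|_*+\sqrt{3V}. \tag{23}
$$

*Step 3: Descent.* We use a virtual iterate, as in [18], [9]. It applies the whole noise of a short interval in the first round of that interval:

$$
z_t=x_t-\sum_{e\text{ short},\ \min e<t}\eta(e\cap[t,T))\,\xi_e .
$$

Then $z_0=x_0$, $z_T=x_T$, and

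$$
z_{t+1}=z_t-\eta_td_t-N_t,\qquad N_t=\sum_{e\text{ short},\ \min e=t}\eta(e)\xi_e .
$$

Only intervals containing $t$ contribute to $z_t-x_t$, so

$$
\|\nabla F(z)-\nabla F(x)\|_*^2\le\beta^2\sum_{e\text{ short}}q_es_e^2\eta(e)^3\le V. \tag{24}
$$

Let $\Phi_t=\mathbb EF(z_t)-F^*$. Property 3 gives $\mathbb E\langle\nabla F(z_t),N_t\rangle=0$, and (5) gives $\beta\eta_t\le1/4$. By smoothness,

$$
\begin{aligned}
\Phi_{t+1}&\le\Phi_t-\eta_t\mathbb E\langle\nabla F(z_t),d_t\rangle+\beta\eta_t^2\mathbb E\|d_t\|^2+\beta\mathbb E\|N_t\|^2\\
&\le\Phi_t-\frac{\eta_t}2\mathbb E\|\nabla F(z_t)\|^2-\frac{\eta_t}4\mathbb E\|d_t\|^2+\frac{\eta_t}2\mathbb E\|\nabla F(z_t)-d_t\|^2+\beta\mathbb E\|N_t\|^2 .
\end{aligned}
$$

By the definition of $\mu$, $\Phi_t-\frac{\eta_t}4\mathbb E\|\nabla F(z_t)\|^2\le\exp(-\mu\eta_t/2)\Phi_t$. Multiplying by $q_t$ and summing yields

$$
\Phi_T+\frac14\|\nabla F(z)\|_*^2+\frac14\|d\|_*^2\le q_{-1}\Delta+V+\frac12\|\nabla F(z)-d\|_*^2 .
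$$

By (21), (23), and (24), the last term is at most

$$
\frac18\|d\|_*^2+\big((1+\sqrt3)\sqrt V+\|p\|_*+\sqrt{V'}\big)^2\le\frac18\|d\|_*^2+15V+4\|p\|_*^2+4V' .
$$

Inequality (24) also gives $\frac18\|\nabla F(x)\|_*^2\le\frac14\|\nabla F(z)\|_*^2+\frac14V$. Therefore

$$
\Phi_T+\frac18\|\nabla F(x)\|_*^2\le q_{-1}\Delta+17\mathcal N+4\|p\|_*^2, \tag{25}
$$

and Property 2 gives (9). ∎

### B. Proofs of Corollaries 1–3

*Corollary 1.* Take $\mu=0$. By (3) and (10),

$$
\mathcal N\le\frac{\beta\sigma^2}{IL}\sum_{s,t}\eta_sK_{st}\eta_t. \tag{26}
$$

For $\eta_t=\theta c_t/\beta$, Lemmas 1 and 2 give $\Lambda\le4\theta\le1/4$ and $\mathcal N\le2\theta^2S\sigma^2/(\beta IL)$. Dividing (9) by $\theta S/(8\beta)$ gives (11), and Lemma 2 then gives (12).

For a constant rate, (5) gives $\Lambda\le4\beta\eta(1+\max_t\bar\tau_t)\le1/4$. The double sum in (26) equals $\eta^2T(1+2\bar\tau)$, which proves (13).

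*Corollary 2.* Every cache interval has length at most $1+\tau_{\max}$, so Theorem 1 applies. Since $\mu\eta\le1$,

$$
\eta\sum_tq_t\le\frac{\eta}{1-\exp(-\mu\eta/2)}\le\frac3\mu .
$$

Moreover, $q_e|e|^2\le2(\sum_{t\in e}\sqrt{q_t})^2$, so $\frac1I\sum_eq_e|e|^2\le2\lambda_{\max}(K)\sum_tq_t$. Hence $\mathcal N\le6\beta\eta\lambda_{\max}(K)\sigma^2/(\mu IL)$, and (14) follows from (9).

*Corollary 3.* Put $b=\lfloor1/(4\beta\eta)\rfloor\ge1$. For the analysis only, add a visit of client $i$ in every round in which its true staleness is at least $b$. The cache intervals of this auxiliary schedule have length at most $b$, so (5) shows that it satisfies $\Lambda\le1/4$.

Define $h'_t$ from the auxiliary schedule and the actual iterates. It satisfies Property 1 for that schedule, and $\|h_t-h'_t\|\le2Gf_t$. In (20), replace $h_t$ by $h'_t$ and $p_t$ by $p_t+h_t-h'_t$, and keep the noise terms. The new perturbation has mean square at most $2B^2+8G^2f_t^2$. Apply (25) with $\mu=0$, bound $\mathcal N$ by (26) for the true schedule, and divide by $\eta T/8$. The surrogate terms enter as in Theorem 1. ∎

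### C. Proof of Theorem 2

Take $F_i(x)=\beta x^2/2$ on $\mathbb R$, $x_0=\sqrt{2\Delta/\beta}$, and independent additive noise equal to $\pm\sigma$ with equal probabilities. For a deterministic sequence, define

$$
\|y\|_*^2=\sum_{t<T}\eta_ty_t^2,\qquad Q(y)=\frac\beta2y_T^2+\beta^2\|y\|_*^2 .
$$

By linearity, $x=y^0+\sum_e\xi_ey^e$. Here $y^0$ is the noise-free trajectory, and $y^e$ is the response, from the initial value zero, to a unit input on $e$. The left side of (16) equals

$$
Q(y^0)+\frac{\sigma^2}{LI^2}\sum_eQ(y^e).
$$

Each of these sequences obeys $y_{t+1}=y_t-\eta_td_t$, where

$$
d_t=\beta y_t+r_t+\text{input}_t,\qquad|r_t|\le\beta\sum_{s<t}K_{st}\eta_s|d_s|. \tag{27}
$$

In particular $\|r\|_*\le\|d\|_*/4$. Also $y_t^2-y_{t+1}^2\le2\eta_t|y_t||d_t|$, so for every $b\le T$,

$$
\frac\beta2y_b^2\le\frac\beta2y_T^2+\beta\|y\|_*\,\|d\,\mathbf 1_{[b,T)}\|_* . \tag{28}
$$

For $y^0$ the input is zero, so $\|d\|_*\le\frac43\beta\|y\|_*$. Then (28) with $b=0$ gives $Q(y^0)\ge\frac34\Delta$.

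Now fix $e=[a,b)$, and put $H=\eta(e)$, $y=y^e$, and $Q=Q(y)$. It remains to prove $Q\ge\min\{H,\beta H^2\}/400$. We may assume $Q\le H/100$. By (27),

$$
\|d\|_*\le\tfrac43(\sqrt Q+\sqrt H)\le\tfrac32\sqrt H,\qquad\|\beta y+r\|_*\le\tfrac12\sqrt H .
$$

Since $y_a=0$, Cauchy–Schwarz on $e$ gives $|y_b|\ge H/2$ and $\sum_{s\in e}\eta_s|d_s|\le3H/2$.

Let $d'=d\,\mathbf 1_{[b,T)}$. We have $d_s=0$ for $s<a$, so for $t\ge b$ the sum in (27) splits into the terms with $s\in e$ and those with $s\ge b$. By Minkowski's inequality, $K_{st}^2\le K_{st}^{3/2}$, and (6), the first part has norm at most $\beta\sqrt{3\lambda}\cdot\frac32H\le\frac32\sqrt\beta H$. The second has norm at most $\|d'\|_*/4$. Thus

$$
\|d'\|_*\le\tfrac43\sqrt Q+2\sqrt\beta H .
$$

Substituting in (28) gives $\beta H^2/8\le3Q+2H\sqrt{\beta Q}$. This is false if $Q<\beta H^2/400$. ∎

### D. Proof of Theorem 3

*Part (a).* Over $k$ periods the overlap matrix is block diagonal, so $\lambda$ is unchanged. For a cache interval $e=[a,b)$ of client $i$, (17) gives

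$$
F_i(x_b)-F_i(x_a)\le-\Big\langle\nabla F_i(x_a),\sum_{t\in e}\eta_th_t\Big\rangle+\frac\beta2\Big\|\sum_{t\in e}\eta_th_t\Big\|^2 .
$$

Keeping one quadratic upper model per client follows the idea of incremental majorization [19]. Sum over all intervals and divide by $I$. The left side telescopes, so

$$
-\Delta\le-\sum_t\eta_t\|h_t\|^2+\frac\beta2\sum_{s,t}K_{st}\eta_s\eta_t\langle h_s,h_t\rangle\le-\Big(1-\frac\Lambda2\Big)\sum_t\eta_t\|h_t\|^2 .
$$

Moreover, $\|\nabla F(x_t)-h_t\|\le\beta'\sum_{s<t}K_{st}\eta_s\|h_s\|$. Hence

$$
\sum_t\eta_t\|\nabla F(x_t)\|^2\le(1+\beta'\lambda)^2\sum_t\eta_t\|h_t\|^2 .
$$

Letting $k\to\infty$ proves (a).

*Construction for (b) and (c).* Define $M_{ee'}=\eta(e\cap e')/I$ for $e,e'\in\mathcal E$. With $U_{te}=\sqrt{\eta_t/I}\,\mathbf 1_e(t)$, we have $M=U^\top U$ and $A=UU^\top$. By the Perron–Frobenius theorem, there is a nonzero $z\ge0$ with $Mz=\lambda z$. Let $e^+$ be the next interval of the same client, in cyclic order.

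Given a vector $g>0$ indexed by $\mathcal E$, define

$$
x_0=0,\qquad x_{t+1}=x_t+\frac{\eta_t}I\sum_{e\ni t}g_e,\qquad\ell=Mg .
$$

For $e=[a,b)$, we have $x_b-x_a=\ell_e>0$. If $e$ belongs to client $i$, we will define $F_i'$ on $[x_a,x_b]$ with end values $-g_e$ and $-g_{e^+}$. We then extend $F_i'$ with period $x_T$.

By induction, (2) generates exactly these points and continues with $x_{t+T}=x_t+x_T$. In particular,

$$
F'(x_{kT})=-\frac1I\sum_{e\ni0}g_e\ne0 .
$$

The gradients are periodic and hence bounded. It remains to meet the slope constraints while making $\int_0^{x_T}F'=0$, so that $F$ is periodic and bounded below.

Linear interpolation makes this integral negative. By taking a convex combination, it suffices to check that linear interpolation is admissible and to find an admissible interpolation with nonnegative integral.

*Part (b).* Take $g=z+\epsilon\mathbf 1$ with $\epsilon>0$. Then

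$$
g_e-g_{e^+}\le z_e\le\Lambda z_e\le\beta\ell_e,
$$

so linear interpolation has slope at most $\beta$. Alternatively, let $F_i'$ rise with slope $\beta$ and drop to its end value on a short final segment. Its integral over the interval is then arbitrarily close to $\beta\ell_e^2/2-g_e\ell_e$. The sum of these quantities over $\mathcal E$ is

$$
\frac\beta2\|Mg\|^2-g^\top Mg,
$$

which tends to $\lambda(\Lambda/2-1)\|z\|^2>0$ as $\epsilon\to0$. A small $\epsilon$ and sufficiently short final segments therefore give a positive total. The derivatives are piecewise linear with slopes at most $\beta$, so the instance lies in $\mathcal F(\beta,\beta')$ for a finite $\beta'$.

*Part (c).* Let $e^{(j)}$ be the $j$th cyclic successor of $e$, with $e^{(0)}=e$. For $\ell\ge0$, define

$$
\psi_e(\ell)=\max_{k\ge0}\Big(\frac14\ell_{e^{(k)}}-\frac12\sum_{j<k}\ell_{e^{(j)}}\Big).
$$

The maximum is attained within one cycle. Thus $\psi$ is continuous, and

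$$
\psi_e=\max\{\ell_e/4,\ \psi_{e^+}-\ell_e/2\}. \tag{29}
$$

Because $M$ has positive diagonal, $g\mapsto\psi(Mg)/\|\psi(Mg)\|_1$ is a continuous map of the probability simplex into itself. Brouwer's fixed-point theorem gives $g$ and $\varrho>0$ with $\beta\psi(Mg)=\varrho g$. Put $\ell=Mg$.

By (29), $g_{e^+}>0$ implies $g_e>0$. Some client therefore has $g_e>0$ on all its intervals. This makes $\ell>0$, and then $g>0$. Since $\varrho\,z^\top g\ge\frac\beta4z^\top Mg=\frac\Lambda4z^\top g$, we have $\varrho\ge1$.

Put $\chi_e=\psi_{e^+}-\psi_e$. By (29),

$$
|\chi_e|\le\ell_e/2,\qquad(\ell_e-2\chi_e)(\ell_e/4-\psi_e)=0 .
$$

In particular $|g_{e^+}-g_e|\le\beta\ell_e/2$, so linear interpolation is $\beta$-Lipschitz. The interpolation that rises with slope $\beta$ and then falls with slope $-\beta$ has integral

$$
J_e=\frac{\beta\ell_e^2}4-\frac{(g_e+g_{e^+})\ell_e}2-\frac{(g_{e^+}-g_e)^2}{4\beta}.
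$$

This is the extreme case of the smooth interpolation inequality of [20]. Using $g=\beta\psi/\varrho$ and $\varrho\ge1$,

$$
\begin{aligned}
\frac{J_e}\beta&\ge\frac{\ell_e^2}4-\frac{(\psi_e+\psi_{e^+})\ell_e}2-\frac{\chi_e^2}4\\
&=(\ell_e-2\chi_e)\Big(\frac{\ell_e}4-\psi_e\Big)+\frac34\chi_e^2-(\psi_{e^+}^2-\psi_e^2).
\end{aligned}
$$

The first term is zero, and the last telescopes around each client's cycle. Hence $\sum_eJ_e\ge0$, as required. ∎

### E. Proof of Theorem 4

We make every reported gradient equal to the same vector, a device familiar from the black-box lower bounds of [21]. Let $\eta_t\ge0$ be the total weight in (18), and put

$$
\omega^2=\frac{\beta\Delta}{15\,\mathcal C},\qquad s_t=\omega\sum_{j<t}\eta_j,\qquad\mathcal P_i=\{s_t:i\in\mathcal M_t\}\cup\{s_T\}.
$$

Define

$$
r_i(s)=\begin{cases}0,&s\le0,\\ \beta\operatorname{dist}(s,\mathcal P_i),&0\le s\le s_T,\\ \min\{\beta(s-s_T),2\omega\},&s\ge s_T,\end{cases}
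$$

$$
F_i(y,z)=\int_0^y\big(r_i(s)-\omega\big)\,ds+\int_0^z\Big(\frac{r_i(s)}2-\omega\Big)\,ds .
$$

Each $F_i$ is $\beta$-smooth and has a bounded gradient. Start from $x_0=0$. If $i\in\mathcal M_t$, then $\nabla F_i(s_t,s_t)=(-\omega,-\omega)$. By induction, $x_t=(s_t,s_t)$ for all $t$.

Let $r=\frac1I\sum_ir_i$. At every point of the diagonal,

$$
\|\nabla F(s,s)\|^2=(r(s)-\omega)^2+(r(s)/2-\omega)^2\ge\frac{\omega^2}5=\frac{\beta\Delta}{75\,\mathcal C}.
$$

It remains to bound the initial gap. For $0<\vartheta\le2\omega$, let $E=\{s\in[0,s_T):r(s)<\vartheta\}$. Let $m_t$ be the length of $E\cap[s_t,s_{t+1})$, and write $m(e)=\sum_{t\in e}m_t$.

Consider a cache interval $e=[a,b)$ of client $i$. Within $[s_a,s_b]$, the points at distance at most $v$ from $\mathcal P_i$ have total length at most $2v$. The integral of $r_i$ over $E\cap[s_a,s_b)$ is therefore at least $\beta m(e)^2/4$. Summing over $\mathcal E$ and using (4),

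$$
\vartheta|E|\ge\int_Er\ge\frac\beta4m^\top Km\ge\frac{\beta|E|^2}{4\,\mathcal C}.
$$

Thus $|E|\le4\vartheta\mathcal C/\beta$. Beyond $s_T$, the set where $r<\vartheta$ has length $\vartheta/\beta$. Since $\mathcal C\ge1$,

$$
|\{s\ge0:r(s)<\vartheta\}|\le5\vartheta\mathcal C/\beta .
$$

Both integrals defining $F$ are nonnegative for negative arguments. For positive arguments their integrands are at least $-\omega$, and they are negative only where $r<\omega$ and $r<2\omega$, respectively. Therefore

$$
F(0)-F^*\le\omega\cdot\frac{5(\omega+2\omega)\,\mathcal C}{\beta}=\Delta .\qquad∎
$$
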